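# Agnostic Contextual Bandits in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how much computation an oracle-based learner needs for near-optimal regret in i.i.d. contextual bandits. For $K$ actions, $T$ rounds and any class of $N$ policies, our algorithm has regret $\tilde O(\sqrt{KT\log N})$. All of its calls to a cost-sensitive classification oracle together contain $O(KT)$ examples, and its remaining running time is $O(KT\log T)$. The previous bounds on both quantities grew as $T^{3/2}$. We make no assumption relating the rewards to the policy class. We also prove that $\tilde\Omega(KT)$ examples are necessary for every algorithm, and that $\tilde\Omega(T^{3/2})$ are necessary for algorithms that explore, as earlier ones did, by sampling whole policies or uniform actions.

## 1 Introduction

A contextual bandit learner repeatedly sees a context, picks one of $K$ actions, and learns the reward of that action alone. It competes with the best member of a class $\Pi$ of $N$ policies. In the *agnostic* problem, no model of the rewards is assumed. The best possible regret after $T$ rounds is $\sqrt{KT\log N}$ up to logarithmic factors (Auer et al., 2002; Agarwal et al., 2012). Useful classes are too large to enumerate, so the learner reaches $\Pi$ through a supervised learning routine, called the oracle.

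The question is how much more computation this problem requires than supervised learning does. Uniform exploration is cheap, but its regret grows as $T^{2/3}$ (Langford and Zhang, 2007). Dudík et al. (2011) obtained square-root regret in polynomial time. Agarwal et al. (2014) reduced the number of oracle calls to $\tilde O(\sqrt{KT/\log N})$. However, each of their calls contains the whole history, so the total oracle input and the running time are both $\tilde O(\sqrt{(KT)^3/\log N})$ (their Section 3.5). They singled out this gap from supervised learning, and for that reason ran their experiments with a heuristic, Online Cover. To our knowledge the exponent $3/2$ has not been improved since.

We close the gap. Here $\tilde O$ and $\tilde\Omega$ hide powers of $\log T$.

**Theorem 1 (informal).** *Regret $\tilde O(\sqrt{KT\log N})$ is attainable with $O(KT)$ examples in all oracle calls combined and $O(KT\log T)$ additional time. In the worst case, every algorithm with this regret needs $\tilde\Omega(KT)$ examples. Every proper algorithm needs $\tilde\Omega(T^{3/2})$, even when $K=3$.*

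An algorithm is *proper* if, before seeing each context, it commits either to a policy supplied by the oracle or to a uniformly random action. The algorithm of Agarwal et al. (2014) is proper. Its exponent is therefore optimal for its design, and a faster method has to explore differently.

**Motivation and related work.** When the mean rewards belong to a known regression class, near-linear reductions exist (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022). Their guarantees depend on that assumption. Online Cover does well empirically (Bietti et al., 2021), but we know of no comparable regret bound for it.

Recent agnostic results strengthen the regret guarantee. Banihashem and Hajiaghayi (2026) handle adversarial losses in polynomial time. Marinov (2026) obtains first-order bounds with sublinearly many calls, and shows that such bounds require improper play for statistical reasons. Our separation is computational, since proper algorithms do attain the worst-case rate. Hazan and Koren (2016) proved oracle lower bounds for adversarial sequences. Ours concern i.i.d. data and count examples.

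Several of our tools have precedents.

- The epochs, and the aim of keeping the variance low for good policies, come from Dudík et al. (2011) and Agarwal et al. (2014).
- Variance penalties that an oracle can optimize appear there and in Wang et al. (2024).
- Improving a predictor by switching to another one on a region is used in multi-group learning (Tosh and Hsu, 2022; Globus-Harris et al., 2022).
- Our randomly truncated estimator is related to those of Neu and Bartók (2013) and Rhee and Glynn (2015).
- The lower bounds use a union bound over short transcripts, as in adaptive data analysis (Dwork et al., 2015).

**Main contributions.** The algorithm rests on three ideas.

First, it explores with fragments of policies. It follows an exploration policy only where that policy takes an action not yet covered, and follows a good baseline elsewhere. When the fragments occupy a $2^{-i}$ fraction of the contexts, we need $O(K2^i)$ of them, but each can be found from a $2^{-i}$ fraction of the data.

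Second, it handles the fact that a fragment of the best policy can be bad. If that happens, the rest of that policy, completed by the baseline, earns more than every member of $\Pi$. The algorithm detects such a combination and has no further expected regret. Otherwise the fragments of the best policy are cheap to explore.

Third, it builds covers from samples far too small for uniform convergence over all covers. A logarithmic number of greedy passes on fresh samples removes the overfitting.

## 2 Preliminaries

### 2.1 Learning Setting

Let $X$ be the context space, $A$ the set of $K$ actions, and $\Pi\subseteq A^X$ a class of at most $N$ policies. The learner knows $N$ and $T$, and $2\le K\le T$. Pairs $(x_t,r_t)\in X\times[0,1]^A$ are drawn independently from an unknown distribution. The learner sees $x_t$, chooses $a_t$, and sees $r_t(a_t)$.

For any policy $\pi$, in $\Pi$ or not, let $\mathcal R(\pi)=\mathbb E[r(\pi(x))]$. Fix $\pi_\star\in\arg\max_{\pi\in\Pi}\mathcal R(\pi)$ and let $\operatorname{Reg}(\pi)=\mathcal R(\pi_\star)-\mathcal R(\pi)$. The learner's regret is $\sum_{t\le T}\big(r_t(\pi_\star(x_t))-r_t(a_t)\big)$.

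### 2.2 Optimization Oracle

An *example* is a triple $(x,a,v)\in X\times A\times\mathbb R$. Given a list of examples, the oracle returns a policy in
$$\arg\max_{\pi\in\Pi}\sum_{(x,a,v)}v\,\mathbf 1\{\pi(x)=a\}.$$
This is the oracle of Agarwal et al. (2014) with sparse input. A context with a full reward vector is $K$ examples, and an example is equivalent to the nonnegative reward vector $ve_a+|v|\mathbf 1$. Evaluating a returned policy at a context takes unit time, as do arithmetic operations and elementary random draws.

### 2.3 Regions and Splices

A *region* is a set $Z\subseteq X\times A$. Its mass is $\nu(Z)=\mathbb E_x|\{a:(x,a)\in Z\}|\le K$. We identify a policy with its graph, so that $\nu(\pi\cap Z)=\Pr[(x,\pi(x))\in Z]$.

The *splice* of $\pi$ into a baseline $h$ on $Z$ plays $\pi(x)$ if $(x,\pi(x))\in Z$, and $h(x)$ otherwise. Its expected reward is $\mathcal R(h)+G_h(\pi,Z)$, where
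$$G_h(\pi,Z)=\mathbb E\big[(r(\pi(x))-r(h(x)))\,\mathbf 1\{(x,\pi(x))\in Z\}\big].$$
For $h\in\Pi$ we have
$$G_h(\pi_\star,Z)+G_h(\pi_\star,Z^c)=\operatorname{Reg}(h)\ge0.\tag{1}$$

### 2.4 Ladders

Throughout, set
$$L=\lceil\log_2(KT)\rceil+12,\qquad d=\ln(24L^3N/\delta),\qquad\kappa=2800K,\qquad q_i=\frac1{\kappa2^i},$$
where $\delta\in(0,1)$ is the allowed failure probability. Consider lists of policies $S_0,S_1,\dots$, called *rungs*, satisfying
$$\sum_iq_i|S_i|\le1.\tag{2}$$
Let $W_i$ be the region of pairs that lie on no policy in $S_0,\dots,S_{i-1}$. In particular $W_0=X\times A$. Define
$$\ell_i(x,a)=\max\{k\le i:(x,a)\in W_k\},\qquad V_i(\pi)=\mathbb E_x\,2^{\ell_i(x,\pi(x))}.$$
To compute $\ell_i(x,a)$, scan the rungs in order and stop at the first entry that takes action $a$ at $x$, going no further than rung $i$. By (2), the scan uses at most $2\kappa2^{\ell_i(x,a)}$ evaluations. The quantity $V_i$ will control both variance and running time.

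A *ladder of height $m$* is a tuple $\Lambda=(h;S_0,\dots,S_m)$ satisfying (2), whose last rung $S_m$ consists of the $K$ constant policies. It is used as follows.

**Explore$(\Lambda)$: one round.**

1. Draw each entry of each $S_i$ with probability $q_i$. With the remaining probability, play $h(x)$ and end the round.
2. If the entry $\pi\in S_i$ was drawn, let $a=\pi(x)$ and scan for the first entry of the ladder that takes $a$ at $x$.
3. If that entry is in a rung before $S_i$, play $h(x)$. Otherwise play $a$.
4. If that entry is the drawn entry itself, emit the *record* $(x,a,r(a),i)$.

Thus a drawn entry of $S_i$ is spliced into $h$ on $W_i$. Each action has exactly one first entry at $x$. Hence, given $(x,r)$, action $a$ is recorded with probability exactly $q_{\ell_m(x,a)}$.

## 3 Algorithm and Main Results

Let $M$ be the largest integer with $4^MKdL^2\le T$. If $M<1$, then $T\le2L\sqrt{KTd}$ and any fixed action satisfies the theorem below. So assume $M\ge1$.

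Epoch $m$ builds a new ladder from data gathered with the previous one. The subroutine Estimate returns an estimate $\widehat G$ of the gain of a splice, together with a function $P\ge1$ that bounds its error in units of $2^{-m}$. The subroutine Cover builds a rung.

**Algorithm 1.** Let $\Lambda_0$ be the ladder of height $0$ with a constant policy as its baseline. For $m=1,\dots,M$, put $\epsilon=2^{-m}$, let $h'$ be the baseline of $\Lambda_{m-1}$, and do the following. The symbols $S_i,W_i,\ell_i,V_i$ refer to the new rungs.

1. Let $(\widehat G,P)=\text{Estimate}(h',0)$, and choose $h\in\arg\max_{\pi\in\Pi}\big[\widehat G(\pi,W_0)-\epsilon P(\pi)\big]$.
2. For $i=0,\dots,m-1$:
   - (a) Let $(\widehat G,P)=\text{Estimate}(h,i)$.
   - (b) For each $Z\in\{W_i,W_i^c\}$, find $\pi\in\Pi$ maximizing $\widehat G(\pi,Z)-15\epsilon P(\pi)$. If the maximum is nonnegative, **commit**: in every remaining round, play the splice of $\pi$ into $h$ on $Z$ with probability $1/P(\pi)$, and play $h$ otherwise.
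   - (c) Define $c_i(\pi)=16P(\pi)-\widehat G(\pi,W_i)/\epsilon$, and let $S_i=\text{Cover}(W_i,c_i,2^{-i}/1400)$.
3. Let $S_m$ list the constant policies, and set $\Lambda_m=(h;S_0,\dots,S_m)$.

After epoch $M$, play the last baseline. The algorithm stops at round $T$, whichever step it has reached. If (2) fails, or a resource bound of Theorem 2 is about to be exceeded, it plays a fixed action from then on. The analysis shows that this happens only on the failure event.

**Theorem 2.** *With probability at least $1-\delta$, Algorithm 1 has regret*
$$O\big(\sqrt{KTd}\,\log T+Kd\log^4T\big),\qquad\text{where } d=O\big(\ln(N/\delta)+\ln\ln(3T)\big).$$
*It makes $O(\sqrt{KT/d})$ oracle calls. Each contains $O(T)$ examples, and together they contain $O(KT)$ examples. Its running time outside the oracle, including all policy evaluations, is $O(KT\log T)$.*

### 3.1 Estimating the Gain of a Splice

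In epoch $m$, write $\ell'$ and $V'$ for the functions $\ell_{m-1}$ and $V_{m-1}$ of the old ladder $\Lambda_{m-1}$.

**Estimate$(g,i)$.** Let $n=\lceil4\kappa Ld/\epsilon^2\rceil$ and $s=\lceil8d/\epsilon\rceil$.

1. Run Explore$(\Lambda_{m-1})$ for $n$ rounds and collect its records.
2. Play $g$ for $n$ rounds. In each, with probability $K/\kappa$, draw a uniform $a\in A$ and emit the record $(x,a,-r(g(x)),0)$.
3. For each record $(x,a,y,k)$, draw an integer *budget* $b$ with $\Pr[b\ge k+j]=2^{-j}$ for $j\ge0$. Discard the record if $\ell_i(x,a)>b$. Deciding this requires no rung beyond $b$. Otherwise form the example
$$\big(x,\ a,\ \kappa2^{\max\{k,\ell_i(x,a)\}}y/n\big).$$
Let $\widehat G(\pi,Z)$ be the total weight of the examples with $\pi(x)=a$ and $(x,a)\in Z$.
4. Play $g$ for $s$ more rounds. Let $\widehat U(\pi)$ be the average of $2^{\ell'(x,\pi(x))}+2^{\ell_i(x,\pi(x))}$ over these contexts, and let $P(\pi)=1+2\widehat U(\pi)/L$.

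Up to an additive constant, $P$ is represented by $Ks$ examples. So each maximization in Algorithm 1 is one oracle call.

**Lemma 1.** *Let $U=V'+V_i$. Conditionally on the past, with probability at least $1-14LNe^{-d}$, the following hold for all $\pi\in\Pi$, $Z\in\{W_i,W_i^c\}$ and $0\le j\le i$:*

- *(a) $1+U(\pi)/L\le P(\pi)\le1+3U(\pi)/L$.*
- *(b) $|\widehat G(\pi,Z)-G_g(\pi,Z)|\le\epsilon P(\pi)$.*
- *(c) At most $n2^{-j}$ records have budget at least $j$. In particular, $\widehat G(\cdot,W_i)$ involves at most $n2^{-i}$ examples.*

The proof is in Appendix A.

### 3.2 Building a Rung

**Cover$(W,c,\gamma)$.** Let $\alpha=1/(8L)$ and $s'=\lceil Kd/(\alpha^2\gamma)\rceil$. Start with an empty list $S$ and the uncovered region $F=W$. For passes $p=1,\dots,L$:

1. Play $h$ for $s'$ rounds, and pair each context with an independent uniform action. Let $\hat\nu_p(Z)$ be $K/s'$ times the number of these pairs in $Z$. Put $\theta_p=1+p/L$.
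2. While some $\pi\in\Pi$ has $\hat\nu_p(\pi\cap F)>\theta_p\gamma c(\pi)$, append it to $S$ and replace $F$ by $F\setminus\pi$.
3. If this pass appended nothing, or $p=L$, return $S$.

Each test in Step 2 is one oracle call, which maximizes the difference of the two sides.

**Lemma 2.** *Suppose $c(\pi)\ge1$ for all $\pi\in\Pi$, and $K/\gamma<2^{L-1}$. Conditionally on the past, with probability at least $1-8LNe^{-d}$, the final $S$ and $F$ satisfy*
$$\nu(\pi\cap F)\le3\gamma c(\pi)\ \text{ for all }\pi\in\Pi,\qquad\gamma\sum_{\pi\in S}c(\pi)\le\nu(W\setminus F).$$

The proof is in Section 5.

### 3.3 Computational Complexity

By Lemma 2, rung $i$ takes $O(K2^i)$ calls. By Lemma 1(c), each call contains at most $n2^{-i}$ reward examples. The product does not depend on $i$, which is the source of the linear total. Appendix B gives the full count.

Suppose the oracle takes time at most $f(u)$ on $u$ examples, with $f(u)/u$ nondecreasing. Theorem 2 then bounds the entire running time by
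$$O\big(Kf(O(T))+KT\log T\big).$$
So the oracle costs as much as $O(K)$ supervised fits on $O(T)$ examples. The algorithm of Agarwal et al. (2014) performs $\tilde O(\sqrt{KT/\log N})$ fits, each on up to $KT$ examples.

### 3.4 Lower Bounds on the Oracle Input

For the lower bounds, an algorithm knows $X$, $A$, $T$, the context distribution and a bound on $|\Pi|$, and has unlimited computing power. Its only access to $\Pi$ is the oracle, which returns the full table of a maximizer under a fixed tie-breaking rule. Queries may use arbitrary contexts and real weights.

The *cost* of a call is the number of distinct contexts in it, and at least one. An algorithm has *budget* $Q$ if its total cost never exceeds $Q$. Algorithm 1 has budget $O(KT)$.

There are absolute constants $c_0,C_0>0$ for which the following two theorems hold.

**Theorem 3.** *Let $K\ge2$, $B\ge1$ and $T\ge C_0KB^6\ln T$. If an algorithm with budget $Q$ has expected regret at most $B\sqrt{KT}$ on every instance with $|\Pi|\le T^{C_0}$, then $Q\ge c_0KT/B^6$.*

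**Theorem 4.** *Let $K=3$, $B\ge1$ and $T\ge C_0B^6$. If a proper algorithm with budget $Q$ has expected regret at most $B\sqrt T$ on every instance with $|\Pi|\le T^{C_0}$, then $Q\ge c_0T^{3/2}/B^9$.*

The proofs are in Appendix C. Taking $B$ polylogarithmic in $T$ gives the lower bounds of Theorem 1.

## 4 Regret Analysis

Let $\mathcal E$ be the event that the conclusions of Lemmas 1 and 2 hold in every call. Each subroutine is called at most $L^2$ times, so $\Pr(\mathcal E^c)\le22L^3Ne^{-d}$.

The hypotheses of Lemma 2 always hold. Indeed $1400K2^i<2^{L-1}$. Also, Step 2(c) is reached only if
$$\widehat G(\pi,Z)<15\epsilon P(\pi)\quad\text{for all }\pi\in\Pi,\ Z\in\{W_i,W_i^c\},\tag{3}$$
and this gives $c_i\ge P\ge1$.

Call a ladder of height $m$ *good* if:

- **(G1)** $\nu(\pi_\star\cap W_i)\le2^{-i}$ for $0\le i\le m$;
- **(G2)** its baseline and Explore each have expected regret at most $15\cdot2^{-m}$ per round;
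- **(G3)** the scan in Explore uses at most $2\kappa L$ evaluations in expectation.

**Lemma 3.** *On $\mathcal E$, every completed $\Lambda_m$ is a good ladder. If the algorithm commits, every later round has nonpositive expected regret, and its scan uses at most $2\kappa L$ evaluations in expectation.*

*Proof.* The ladder $\Lambda_0$ is good. Suppose $\Lambda_{m-1}$ is good, and consider epoch $m$.

*The penalty of $\pi_\star$.* Suppose the new rungs satisfy $\nu(\pi_\star\cap W_k)\le2^{-k}$ for all $k\le i$, where $i<m$. This is true for $i=0$, and we maintain it by induction on $i$. Then
$$V_i(\pi_\star)\le\sum_{k\le i}2^k\nu(\pi_\star\cap W_k)\le i+1\le L.$$
In the same way, (G1) for the old ladder gives $V'(\pi_\star)\le L$. By Lemma 1(a),
$$P(\pi_\star)\le7.\tag{4}$$

*The baseline.* Lemma 1(b) and the choice of $h$ in Step 1 give
$$\mathcal R(h)-\mathcal R(h')\ge\widehat G(h,W_0)-\epsilon P(h)\ge\widehat G(\pi_\star,W_0)-\epsilon P(\pi_\star)\ge\mathcal R(\pi_\star)-\mathcal R(h')-2\epsilon P(\pi_\star).$$
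Hence $\operatorname{Reg}(h)\le14\epsilon$.

*If the algorithm commits.* Suppose it commits to $(\pi,Z)$ at rung $i$. Lemma 1(b) gives $G_h(\pi,Z)\ge14\epsilon P(\pi)$. The expected reward in each later round is therefore
$$\mathcal R(h)+G_h(\pi,Z)/P(\pi)\ge\mathcal R(h)+14\epsilon\ge\mathcal R(\pi_\star).$$
The expected scan length is at most $2\kappa V_i(\pi)/P(\pi)\le2\kappa L$, by Lemma 1(a).

*If it does not commit.* Then (3) holds. With Lemma 1(b), this gives $G_h(\pi_\star,W_i^c)\le16\epsilon P(\pi_\star)$. By (1),
$$G_h(\pi_\star,W_i)\ge-16\epsilon P(\pi_\star).$$
So $\widehat G(\pi_\star,W_i)\ge-17\epsilon P(\pi_\star)$, and (4) gives $c_i(\pi_\star)\le33P(\pi_\star)\le231$. The region left uncovered by Cover is $W_{i+1}$, so Lemma 2 yields
$$\nu(\pi_\star\cap W_{i+1})\le\frac{3\cdot231}{1400}\,2^{-i}\le2^{-(i+1)}.$$
This completes the induction on $i$ and proves (G1).

*The new ladder.* The second part of Lemma 2 says that $q_i\sum_{\pi\in S_i}c_i(\pi)\le\nu(W_i\setminus W_{i+1})/(2K)$. These regions are disjoint, so
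$$\sum_{i<m}\sum_{\pi\in S_i}q_ic_i(\pi)\le\tfrac12.\tag{5}$$
The same bound holds for the rungs built so far at any point in the epoch. Since $c_i\ge1$ and $Kq_m=\epsilon/2800$, condition (2) holds.

Lemma 1(b) gives $-G_h(\pi,W_i)\le\epsilon P(\pi)-\widehat G(\pi,W_i)\le\epsilon c_i(\pi)$. The expected regret of Explore is thus at most
$$\operatorname{Reg}(h)+\epsilon\sum_{i<m}\sum_{\pi\in S_i}q_ic_i(\pi)+Kq_m\le15\epsilon,$$
which proves (G2).

Finally, $V_i\le LP\le Lc_i$. By (5), the expected scan length is at most
$$\sum_{i<m}\sum_{\pi\in S_i}q_i\,2\kappa V_i(\pi)+Kq_m\,2\kappa2^m\le\kappa L+2K.$$
This proves (G3). ∎

*Proof of the regret bound in Theorem 2.* In epoch $m$, the calls to Estimate use $(m+1)(2n+s)=O(KdL^24^m)$ rounds. The calls to Cover use $\sum_{i<m}O(KdL^32^i)=O(KdL^32^m)$ rounds. On $\mathcal E$, each of these rounds has conditional expected regret at most $30\cdot2^{-m}$.

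Rounds after a commitment contribute at most zero. Rounds after epoch $M$ contribute at most $15\cdot2^{-M}$ each. The sum of the conditional expected regrets is therefore at most
$$\sum_{m\le M}O(KdL^22^m+KdL^3)+15T2^{-M}=O\big(L\sqrt{KTd}+KdL^4\big),$$
because $2^M=\Theta(\sqrt{T/(Kd)}/L)$. By Azuma's inequality, the realized regret exceeds this sum by more than $\sqrt{8Td}$ with probability at most $e^{-d}$.

Appendix B uses one more event of probability at most $e^{-d}$. The total failure probability is at most $24L^3Ne^{-d}=\delta$. ∎

## 5 Analysis of the Covering Algorithm

A pass can select $K/\gamma$ policies, and its sample is too small for uniform convergence over lists of that length. The selected policies may cover the sample points of $\pi_\star$ while missing its true mass. We show that the cost of repairing this in the next pass is at most half the cost of the current pass.

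*Proof of Lemma 2.* Let $F_p$ be the uncovered region at the start of pass $p$. It is determined before that pass's sample is drawn. Consider regions
$$Z=\Big(F_p\cap\bigcup_{\pi\in S^+}\pi\Big)\setminus\bigcup_{\pi\in S^-}\pi,\qquad S^+,S^-\subseteq\Pi,\quad|S^+|+|S^-|=j.$$
For each $j\ge1$ there are at most $(2N)^j$ of them. Apply inequality (8) of Appendix A to $Y=K\mathbf 1\{(x,a)\in Z\}$, with $\lambda=\alpha/K$ and $u=jd$. Since $\mathbb EY=\nu(Z)$ and $\mathbb EY^2=K\nu(Z)$, we get
$$|\hat\nu_p(Z)-\nu(Z)|\le\alpha\nu(Z)+\alpha\gamma j.\tag{6}$$
This holds for all such $Z$, $j$ and $p$, except with probability $L\sum_{j\ge1}2(2Ne^{-d})^j\le8LNe^{-d}$. It is trivial for $j=0$. Assume it from now on.

Let $Z_p$ be the region newly covered in pass $p$, and let $C_p$ be the total cost $\sum c(\pi)$ of the policies appended in that pass. There are at most $C_p$ such policies. Summing the greedy condition over them and applying (6) gives
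$$\theta_p\gamma C_p\le\hat\nu_p(Z_p)\le(1+\alpha)\nu(Z_p)+\alpha\gamma C_p.$$
In particular $C_1\le K/\gamma$. Since $\theta_p\ge1+8\alpha$, we also obtain
$$\nu(Z_p)\ge\frac{\theta_p-\alpha}{1+\alpha}\,\gamma C_p\ge\gamma C_p.\tag{7}$$
Summing (7) over the passes proves the second claim.

Suppose pass $p+1$ takes place. When pass $p$ ended, every $\pi\in\Pi$ satisfied $\hat\nu_p(\pi\cap F_{p+1})\le\theta_p\gamma c(\pi)$. By subadditivity, $\hat\nu_p(Z_{p+1})\le\theta_p\gamma C_{p+1}$.

The region $Z_{p+1}$ has the form required by (6) *for pass $p$*. Take $S^+$ to be the policies of pass $p+1$ and $S^-$ those of pass $p$, so that $j\le C_p+C_{p+1}$. Hence
$$(1-\alpha)\nu(Z_{p+1})\le(\theta_p+\alpha)\gamma C_{p+1}+\alpha\gamma C_p.$$
On the other hand, (7) and $\theta_{p+1}=\theta_p+8\alpha\le2$ give
$$(1-\alpha)\nu(Z_{p+1})\ge(1-2\alpha)(\theta_{p+1}-\alpha)\gamma C_{p+1}\ge(\theta_p+3\alpha)\gamma C_{p+1}.$$
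Comparing the two bounds yields $C_{p+1}\le C_p/2$.

If all $L$ passes appended a policy, we would have $1\le C_L\le2^{-(L-1)}K/\gamma<1$. So the procedure ends with a pass $p$ that appends nothing, and then $F=F_p$. For every $\pi\in\Pi$, inequality (6) with $j=1$ gives
$$(1-\alpha)\nu(\pi\cap F)\le2\gamma c(\pi)+\alpha\gamma.$$
Since $c(\pi)\ge1$ and $\alpha\le1/8$, the first claim follows. ∎

## 6 Conclusions

Up to logarithmic factors, the oracle input needed for near-optimal agnostic regret is $KT$, and near-linear time outside the oracle suffices. For proper algorithms with three actions, the corresponding quantity is $T^{3/2}$.

Our regret bound has an extra factor of $\log T$ in its leading term, and a larger lower-order term, compared with that of Agarwal et al. (2014). We do not know whether that factor is necessary in near-linear time. We have not optimized constants or run experiments, and our results do not give a guarantee for Online Cover itself. A natural next question is whether near-linear time is possible with i.i.d. contexts and adversarial rewards.

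## Appendix A: Deviation Inequalities

Let $\bar Y$ be the mean of $n$ independent copies of $Y\in[0,y_{\max}]$, and let $0<\lambda\le1/y_{\max}$. With probability at least $1-2e^{-u}$,
$$|\bar Y-\mathbb EY|\le\lambda\,\mathbb EY^2+\frac u{\lambda n}.\tag{8}$$
This follows from Markov's inequality and $e^z\le1+z+z^2$ for $|z|\le1$. Similarly, $e^z\le1+2z$ on $[0,1]$ shows that an adapted sequence $Y_t\in[0,y_{\max}]$ satisfies, with probability at least $1-e^{-u}$,
$$\sum_{t\le T}Y_t\le2\sum_{t\le T}\mathbb E[Y_t\mid\text{past}]+y_{\max}u.\tag{9}$$

*Proof of Lemma 1.* (a) The variable averaged in $\widehat U(\pi)$ is at most $2^m=1/\epsilon$ and has mean $U(\pi)\ge2$. Inequality (8) with $\lambda=\epsilon/4$ and $u=d$ gives
$$|\widehat U(\pi)-U(\pi)|\le U(\pi)/4+1/2\le U(\pi)/2,$$
which implies (a).

(b) Put $k(x,a)=\ell'(x,a)$ for a round of Step 1, and $k(x,a)=0$ for a round of Step 2. Given $(x,r)$, the round emits a record with action $a$ and budget at least $j$ with probability
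$$\frac1{\kappa2^{\max\{k(x,a),j\}}}.\tag{10}$$
For $j=\ell_i(x,a)$, this is the reciprocal of the multiplier in Step 3. So $\widehat G(\pi,Z)$ is the difference of two means, each of $n$ i.i.d. variables in $[0,\kappa/\epsilon]$. Their expectations are
$$\mathbb E\big[r(\pi(x))\mathbf 1\{(x,\pi(x))\in Z\}\big]\quad\text{and}\quad\mathbb E\big[r(g(x))\mathbf 1\{(x,\pi(x))\in Z\}\big].$$
Both second moments are at most $\kappa U(\pi)$. By (8) with $\lambda=\epsilon/(2\kappa L)$ and $u=d$, each mean has error at most $\frac\epsilon2(U(\pi)/L+1)$. Now use (a).

(c) By (10), Steps 1 and 2 each produce at most $n2^{-j}/2800$ such records in expectation. By (8) with $\lambda=1$ and $u=d$, their total number is at most $n2^{-j}/700+2d\le n2^{-j}$. A record in $W_i$ is kept only if its budget is at least $i$.

The failure probabilities sum to at most $(2N+8N+4L)e^{-d}\le14LNe^{-d}$. ∎

## Appendix B: Details of the Running Time

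We prove the resource bounds of Theorem 2 on $\mathcal E$. Recall that $4^MKdL^2\le T$, and that $n=O(KdL4^m)$ in epoch $m$.

**Number of calls.** Lemma 2 gives $|S_i|\le1400K2^i$. Cover makes one call per appended policy and one more per pass, and it has at most $|S_i|+1$ passes. Rung $i$ therefore takes $O(K2^i)$ calls. The total over all rungs and epochs is $O(K2^M)=O(\sqrt{KT/d})$.

**Oracle input.** Steps 1 and 2(b) make at most $2m+1$ calls in epoch $m$, each with at most $2n+Ks$ examples. A call inside Cover at rung $i$ has at most
$$n2^{-i}+Ks+s'=O\big(Kd(L4^m2^{-i}+L^22^i)\big)$$
examples. All these sizes are $O(T)$. The total for the epoch is
$$O(KdL^24^m)+\sum_{i<m}O\big(K^2d(L4^m+L^24^i)\big)=O(K^2dL^24^m).$$
Summing over $m\le M$ gives $O(KT)$. Writing a query and evaluating the reply on it take time linear in its size.

**Work between rounds.** In Estimate, a record with budget $b$ needs $O(K2^{\min\{b,i\}})$ evaluations. By Lemma 1(c), all records together need $\sum_{j\le i}O(K2^j)\,n2^{-j}=O(KLn)$. Forming $P$ takes $s\cdot O(K2^m)$ evaluations. In Cover, each of at most $Ls'$ pairs is compared once with each of $O(K2^i)$ policies, at a total cost of $O(K^2dL^34^i)$. The epoch costs $O(K^2dL^34^m)$, and all epochs cost $O(KTL)$.

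**Choosing actions.** An entry of a ladder can be drawn in time $O(L)$. A scan has length $O(K2^M)$, and by Lemma 3 its conditional expected length is $O(KL)$. By (9), except with probability $e^{-d}$, all scans together cost $O(KTL+K2^Md)=O(KTL)$. ∎

## Appendix C: Proofs of Theorems 3 and 4

We may assume that $Q\le T^2$, since otherwise both conclusions hold. Taking $C_0$ large ensures that $T$ is large. Both proofs hide $J$ useful policies among decoys. We show that finding one of them takes a large query, and that low regret requires finding many.

### C.1 Hidden Policies

Contexts are uniform on a set $X$ with $T^3\le|X|\le2T^4$. The event $E_{\neq}$ that $x_1,\dots,x_T$ are distinct has probability at least $0.99$.

Let $\sigma_1,\dots,\sigma_J$, with $J\le T$, be random policies whose values $\sigma_j(x)$ are independent over all $j$ and $x$. We call them *hidden*. In *world $0$*, rewards are Bernoulli with a mean $\mu_0(x,a)$ that depends on the hidden policies only through $\sigma_1(x),\dots,\sigma_J(x)$. Probabilities and expectations below include the draw of the hidden policies. The assumed regret bounds hold for every draw, and hence on average.

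We use the ε-net theorem (Haussler and Welzl, 1987). For every distribution on $\mathbb R^p$ and $\eta\in(0,1/2)$, there are $O((p/\eta)\log(p/\eta))$ points of its support that meet every open halfspace of probability greater than $\eta$.

View policies as vectors in $\{0,1\}^{X\times A}$, and apply the theorem to the law of each $\sigma_j$ with $\eta=(300T^3)^{-4}$. Call the resulting fixed policies the *decoys of type $j$*. For every fixed query, the probability that $\sigma_j$ scores strictly higher than all decoys is at most $\eta$.

The class $\Pi$ lists the decoys first and then the hidden policies, so $|\Pi|\le T^{O(1)}$. The oracle returns the first maximizer in the list. We say that $\sigma_j$ is *found* when its position is first returned. It then strictly beats all decoys on that query.

Let $\chi$ bound the information in a single reward, in the following sense. Fix a context $x$, an action, and the values at $x$ of any subset of the hidden policies. After the reward is observed in world $0$, the posterior of each remaining $\sigma_j(x)$ must have $\chi^2$-divergence at most $\chi$ from its prior. If $\lambda_b$ is the likelihood of the reward given $\sigma_j(x)=b$, this divergence equals $\operatorname{Var}(\lambda_b)/(\mathbb E\lambda_b)^2$, with $b$ drawn from the prior.

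**Scripted runs.** Oracle replies carry information about hidden policies that have not been found. To account for this, define a *script* to be a list of pairs (query number, hidden policy index), with no number or index repeated. There are at most $T^{3k}$ scripts of length $k$, and at most $(T^2+1)^J$ in total.

In the run determined by a script, each listed query is answered by revealing the listed hidden policy. Every other query is answered by the first maximizer among the decoys and the hidden policies already revealed. Queries beyond the budget are ignored. The real run coincides with the scripted run for its own list of finds.

Fix a script, the algorithm's coins, and distinct contexts. In the scripted run, the likelihood of the history, as a function of the unrevealed policies, is a product with one factor for each observed reward. So, given the history, an unrevealed policy has independent coordinates. They have their prior law at contexts where no reward has been observed, and divergence at most $\chi$ from it elsewhere.

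**Lemma 4.** *Suppose $Q\le J/(40\chi)$, and draw $j$ uniformly from $\{1,\dots,J\}$, independently of the run. In world $0$, with probability at least $0.93$, the event $E_{\neq}$ holds and $\sigma_j$ is never found.*

*Proof.* Condition on distinct contexts and on the coins. Call a query *small* if it has at most $1/\chi$ contexts. Consider a small query in a scripted run. By Cauchy–Schwarz, the conditional probability that a given unrevealed policy beats all decoys is at most
$$\sqrt{\eta(1+\chi)^{1/\chi}}\le\sqrt{e\eta}.$$

At most $\chi Q$ queries are not small. If the real run finds $k>2\chi Q$ hidden policies, then at least $k/2$ are found by small queries. Take a union bound over $k$, the script, and the subset of its entries that are small, and condition successively on those entries. The probability of this event is at most
$$\sum_{k\ge1}(2T^3)^k(e\eta)^{k/4}=\sum_{k\ge1}\big(2e^{1/4}/300\big)^k<0.01.$$
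Otherwise at most $2\chi Q\le J/20$ hidden policies are found. The total failure probability is at most $0.01+0.01+0.05$. ∎

We also need a standard change of measure.

**Lemma 5.** *Let world $j$ differ from world $0$ only in that the mean rewards on some region are raised by $\beta$, with the old and new means there lying in $[1/4,3/4]$. Let $H_j$ count the plays in that region. If $n_0$ is an integer with $n_0\beta^2\le1/300$, then every event $E\subseteq\{H_j\le n_0\}$ determined by the hidden policies and the run satisfies $\Pr_j(E)\ge\Pr_0(E)-0.1$.*

*Proof.* Consider the hybrid world in which only the first $n_0$ plays in the region have raised means. It gives $E$ the same probability as world $j$. By the chain rule, the KL divergence from world $0$ to the hybrid is at most $6n_0\beta^2$. Pinsker's inequality bounds their total variation distance by $\sqrt{3n_0\beta^2}\le0.1$. ∎

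### C.2 Proof of Theorem 3

Let $|X|=T^3$ and $J=\lfloor K/2\rfloor$, and let each $\sigma_j(x)$ be uniform on $A$. Set
$$R=B\sqrt{KT},\qquad\beta=\frac{20R}T,\qquad\Delta=\frac{12000R\beta^2}J,\qquad n_0=\Big\lceil\frac{20R}{\Delta J}+30\ln(T^2+1)\Big\rceil.$$
Then $\Delta=\Theta(B^3\sqrt{K/T})$. For large $C_0$ we have $\beta,\Delta\le1/8$, $n_0\beta^2\le1/300$ and $n_0\le T/10$.

Let $\mu_0(x,a)=\frac12+\Delta$ if some hidden policy takes $a$ at $x$, and $\mu_0(x,a)=\frac12$ otherwise. World $j$ adds $\beta$ on the pairs taken by $\sigma_j$ and by no other hidden policy. The likelihoods $\lambda_b$ are at least $1/4$. They are equal for all $b$ other than the played action, where the value differs by at most $\Delta$. So we may take $\chi=16\Delta^2/K$.

Suppose that $Q\le J/(40\chi)$. Call a round *blind* if its action differs from the actions of all hidden policies found so far. Let $H^+$ count the blind rounds whose action is taken by some hidden policy, and let $H^-$ count the other blind rounds. Each round counted by $H^-$ loses $\Delta$ in world $0$, so $\mathbb E_0H^-\le R/\Delta$.

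In a scripted run with distinct contexts, a blind round counts toward $H^+$ with conditional probability at most $J/K\le1/2$. Hence $(3/2)^{H^+}2^{-H^-}$ has expectation at most one in that run. Summing over scripts shows that the real run satisfies
$$\mathbb E_0\big[(3/2)^{H^+}2^{-H^-}\mid E_{\neq}\big]\le(T^2+1)^J.$$
Jensen's inequality then gives
$$\mathbb E_0\big[H^+\mathbf 1_{E_{\neq}}\big]\le2R/\Delta+3J\ln(T^2+1)\le Jn_0/10.$$

The sum of $H_j$ over the hidden policies that are never found is at most $H^+$. By Markov's inequality and Lemma 4, some $j$ has $\Pr_0(H_j\le n_0)\ge0.8$. By Lemma 5, $\Pr_j(H_j\le n_0)\ge0.7$, and so $\mathbb E_jH_j\le n_0+0.3T\le0.4T$.

In world $j$, the policy $\sigma_j$ always receives the bonus $\Delta$. It receives the bonus $\beta$ with probability at least $1-(J-1)/K\ge1/2$. The expected regret is therefore at least $\beta(T/2-0.4T)=2R$, a contradiction. Hence
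$$Q>\frac J{40\chi}=\frac{JK}{640\Delta^2}=\Omega(KT/B^6).\qquad∎$$

### C.3 Proof of Theorem 4

Set
$$R=B\sqrt T,\qquad\xi=\frac{20R}T,\qquad J=\Big\lfloor\frac1{120000R\xi^2}\Big\rfloor,\qquad\Delta=\frac1{4J},\qquad\beta=2J\xi,\qquad n_0=\Big\lfloor\frac{100R}J\Big\rfloor.$$
For large $C_0$ we have $1\le J=\Theta(\sqrt T/B^3)$, $\beta\le1/4$, $n_0\beta^2\le1/300$ and $32R/T\le0.05$.

**The instances.** The actions are $+1$, $-1$, and a third action whose reward is always zero. Partition $X$ into $X_0,X_1,\dots,X_J$, with $|X_0|=JT^3$ and $|X_k|=T^3$ for $k\ge1$. The policy $\sigma_j$ takes independent uniform signs on $X_0$, takes $+1$ on $X_j$, and takes $-1$ elsewhere. The decoys of type $j$ agree with it outside $X_0$. We say that $\sigma_j$ also has type $j$.

For $a=\pm1$, let
$$\mu_0(x,a)=\begin{cases}\frac12+\Delta a\sum_k\sigma_k(x)&\text{if }x\in X_0,\\[2pt]\frac12&\text{otherwise.}\end{cases}$$
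These means lie in $[1/4,3/4]$, and flipping $\sigma_j(x)$ changes them by at most $2\Delta$. So we may take $\chi=16\Delta^2=1/J^2$. World $j$ adds $\beta$ on $X_j\times\{+1\}$.

**Policy values.** Write $\langle\pi,\sigma\rangle$ for the average of $\pi(x)\sigma(x)$ over $X_0$. In world $0$, a policy $\pi\in\Pi$ has value $\frac12+\frac\Delta2\sum_k\langle\pi,\sigma_k\rangle$, and uniform play has value $1/3$. World $j$ adds $\xi$ for policies of type $j$, and $\xi/3$ for uniform play.

Define *nominal* values by dropping every inner product except that of a hidden policy with itself. In world $0$, hidden policies then have value $\frac12+\frac\Delta2$ and decoys have value $\frac12$.

For each member of $\Pi$, the dropped term is centered and sub-Gaussian with variance proxy at most $T^{-3}$. The expected maximum of their absolute values is at most $\sqrt{2\ln(2|\Pi|)/T^3}\le1/T$. A proper algorithm's conditional expected reward in a round is the value of the policy it chose. So in every world its expected nominal regret is at most $R+2\le2R$.

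**Contradiction.** Suppose that $Q\le J/(40\chi)$. Let $n_{\rm u}$ count the uniform rounds and $n_{\rm d}$ the rounds that follow a decoy. The regret bound in world $0$ gives
$$\mathbb E_0\big[n_{\rm u}/6+n_{\rm d}/(8J)\big]\le2R.$$
Let $H'_j$ count the uniform or decoy rounds with $x_t\in X_j$ and $a_t=+1$. Let $D_j$ count the rounds that follow a decoy of type $j$. Since the choice is made before the context is seen,
$$\sum_j\mathbb E_0H'_j=\mathbb E_0\big[n_{\rm u}/6+n_{\rm d}/(2J)\big]\le8R,\qquad\sum_j\mathbb E_0D_j\le16JR.$$
For uniform $j$, Markov's inequality gives $\Pr_0(H'_j>n_0)\le0.08$ and $\Pr_0(D_j>T/2)\le0.05$.

If $\sigma_j$ is never found, then $H_j=H'_j$ and exactly $D_j$ rounds follow a policy of type $j$. By Lemma 4, there is therefore some $j$ for which the event
$$\{H_j\le n_0,\text{ and at most }T/2\text{ rounds follow a policy of type }j\}$$
has probability at least $0.8$ in world $0$. By Lemma 5, it has probability at least $0.7$ in world $j$.

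In world $j$, every round has nonnegative nominal regret, and a round that does not follow a policy of type $j$ has nominal regret at least $\xi$. The expected nominal regret is thus at least $0.7\,\xi T/2=7R$, a contradiction. Hence
$$Q>\frac J{40\chi}=\frac{J^3}{40}=\Omega(T^{3/2}/B^9).\qquad∎$$
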